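\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}

\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]

\title{A Short Convergence Proof for Time-Varying Convex\\
Optimization with $O(n)$ Computational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns tracking the minimizer of a strongly convex cost that
changes with time. Rostami and Kia bounded the optimality gap of a first-order
prediction-update algorithm for this task, using second-order Taylor expansions
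in space and time and a sensitivity theorem for the minimizer. We give a short
proof that needs neither. We evaluate the prediction on the old cost, where it
is a gradient step of bounded length, and only then advance the time. The proof
yields their inequality, with their constants, at every index $k\ge1$; an
example shows that the inequality is false at $k=0$. It also dispenses with two
of their three bounds on time derivatives, allows a stepsize range four times as
long, and lowers the ultimate tracking bound by a factor of at least four. The
same argument covers their other two $O(n)$ algorithms.
\end{abstract}

\noindent\emph{Key words:} time-varying optimization, convex optimization,
prediction-update algorithms

\section{Introduction}
In control and learning with streaming data, the cost often changes before a
solver has had time to minimize it. The task is then to follow the trajectory
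\begin{equation}\label{eq:opt}
\vx^\star_t=\arg\min_{\vx\in\real^n}f(\vx,t),\qquad t\in\real_{\ge0},
\end{equation}
with little computation per sample. Rostami and Kia~\cite{RK} study algorithms
for~\eqref{eq:opt} that avoid the Hessian and need $O(n)$ arithmetic operations
per timestep once the derivatives are available. Their main
result~\cite[Theorem~4.1]{RK} says that the optimality gap of their Algorithm~1
converges geometrically to an explicit neighborhood of zero. This paper gives a
simpler proof of that result.

\medskip\noindent\emph{Literature review}\par\smallskip
Gradient descent for~\eqref{eq:opt} was studied by Popkov~\cite{Popkov}. Methods
that add a Hessian-based prediction step are analyzed in~\cite{Simonetto} and,
recently, in~\cite{Musavi}. The Hessian-free algorithm considered here and its
tracking bound first appeared in~\cite[Theorem~IV.1]{RMK}. The proofs
in~\cite{RMK} and~\cite{RK} are essentially the same, and we know of no other.
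They expand $f$ to second order jointly in $(\vx,t)$ and estimate the expansion
separately for the two branches of the prediction. A further lemma bounds the
drift of the optimal value. It controls the motion of $\vx^\star_t$ by a
sensitivity theorem~\cite[Theorem~2F.10]{DR} and then expands $f$ once more.

Our tools come from the analysis of gradient descent in function value. The
contraction of the gap under a gradient step is due to Polyak~\cite{Polyak} (see
also~\cite{KNS}), and~\cite{RK} uses it too. Kim, Madden and
Dall'Anese~\cite[Theorem~3.1]{KMD} combine it with bounds on the drift of the
cost and of its optimal value. The work closest to ours in method is that of
Iwakiri, Kamijima, Ito and Takeda~\cite[Lemma~3.1 and Theorem~3.3]{IKIT}. They
observe that the optimal value inherits the Lipschitz constant of the cost in
time, and they deduce a tracking bound for gradient descent without prediction.
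We use their observation and the same pattern of recursion. They also analyze a
different, normalized-gradient prediction under second-order assumptions.

\medskip\noindent\emph{Statement of contribution}\par\smallskip
We show that the prediction of~\cite{RK} fits into this elementary argument if
it is evaluated on the cost from which it was computed. Only two of its
properties then matter: its direction is not uphill, and its length is bounded.
Both branches have these properties, so one estimate covers them. The joint
Taylor expansions and the sensitivity theorem drop out, and the motion of the
minimizer is never estimated. The resulting bound is stronger than the one
in~\cite{RK} and holds under weaker hypotheses. No cited result is used in our
proofs. The one lemma is proved where it is stated, and the remaining steps are
in the appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, and $\nabla_{\vx}f$, $\nabla_tf$,
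$\nabla_{\vx t}f$, $\nabla_{tt}f$ for partial derivatives of
$f:\real^n\times\real_{\ge0}\to\real$. The sampling times are $t_k=t_0+k\delta$,
with $t_0\ge0$ and $\delta>0$. We make two assumptions, both contained in
Assumptions~2.2--2.4 of~\cite{RK}.

\begin{assump}[Curvature bounds]\label{as:curv}
The cost is continuously differentiable in $\vx$, and there are $0<m\le M$ such
that, for all $\vx,\vz\in\real^n$ and $t\ge0$,
\[
m\|\vz-\vx\|^2\le(\vz-\vx)^\top
\big(\nabla_{\vx}f(\vz,t)-\nabla_{\vx}f(\vx,t)\big)\le M\|\vz-\vx\|^2 .
\]
\end{assump}

\begin{assump}[Bounded rate of change]\label{as:time}
The cost is differentiable in $t$, and $|\nabla_tf(\vx,t)|\le K_1$ for all
$\vx\in\real^n$ and $t\ge0$.
\end{assump}

Integrating Assumption~\ref{as:curv} along the segment from $\vx$ to $\vx+\vd$
gives the usual quadratic bounds
\begin{equation}\label{eq:quad}
\frac m2\|\vd\|^2\le f(\vx+\vd,t)-f(\vx,t)-\nabla_{\vx}f(\vx,t)^\top\vd
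\le\frac M2\|\vd\|^2 .
\end{equation}
By the lower bound, $\vx^\star_t$ exists and is unique. We denote the optimality
gap by
\[
e(\vx,t)=f(\vx,t)-f(\vx^\star_t,t)\ge0,
\]
and write $e_k=e(\vx_k,t_k)$ along the iterates of an algorithm. For a stepsize
$0<\alpha<2/M$ we set
\[
\kappa=1-\frac{\alpha M}{2},\qquad q=2\kappa\alpha m,\qquad\rho=1-q .
\]
Since $q=\frac mM\big(1-(1-\alpha M)^2\big)$, we have $0<q\le1$ and
$0\le\rho<1$. We take $\rho^0=1$ throughout.

\section{Objective statement}
Fix $\vx_0\in\real^n$ and a threshold $\eps>0$, and let
$\vg_k=\nabla_{\vx}f(\vx_k,t_k)$. Algorithm~1 of~\cite{RK} is
\begin{subequations}\label{eq:alg}
\begin{align}
\textsf{Prediction:}\quad&\vx^-_{k+1}=\vx_k+\vd_k,\qquad
\vd_k=\begin{cases}
-\dfrac{\delta\,|\nabla_tf(\vx_k,t_k)|}{\|\vg_k\|^2}\,\vg_k
 &\text{if }\|\vg_k\|\ge\eps,\\[2mm]
\mathbf 0&\text{otherwise},
\end{cases}\label{eq:pred}\\
\textsf{Update:}\quad&\vx_{k+1}=\vx^-_{k+1}
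-\alpha\,\nabla_{\vx}f(\vx^-_{k+1},t_{k+1}).\label{eq:upd}
\end{align}
\end{subequations}
In addition to our two assumptions, \cite[Theorem~4.1]{RK} supposes that $f$ is
twice differentiable, that $\|\nabla_{\vx t}f\|\le K_2$ and
$|\nabla_{tt}f|\le K_3$ everywhere, and that $0<\alpha\le\frac1{2M}$. In our
notation it asserts that
\begin{equation}\label{eq:target}
e_{k+1}\le\rho^ke_0+(1-\rho^k)E_1,
\end{equation}
where
\begin{align*}
E_1&=\frac{\psi}{4\kappa^2\alpha^2m}
+\frac{\max(\gamma\delta^2,\mu\delta)}{4\kappa^2\alpha^2m^2}
=\frac{m\psi+\max(\gamma\delta^2,\mu\delta)}{q^2},\\
\gamma&=\frac{2K_1}{\delta}+\frac{MK_1^2}{2\eps^2}+\frac{K_3}{2}
+\frac{K_1K_2}{\eps},\\
\mu&=K_1+\frac\delta2K_3,\qquad
\psi=\mu\delta+\frac{K_2^2\delta^2}{2m}\Big(\frac{M\delta}{m}+2\Big).
\end{align*}
The range of $k$ is not specified in~\cite{RK}. At $k=0$,
inequality~\eqref{eq:target} reads $e_1\le e_0$, which can fail
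(Section~\ref{sec:example}). Our objective is therefore to
prove~\eqref{eq:target}, with exactly these constants, for all $k\ge1$, and to
derive it from a bound that also covers the first step.

\section{Convergence of the $O(n)$ algorithms}
The following lemma replaces all the joint Taylor expansions of~\cite{RK}, as
well as the estimate there of the drift of the optimal value.

\begin{lem}[Gap after the prediction step]\label{lem:pred}
Under Assumptions~\ref{as:curv} and~\ref{as:time}, Algorithm~1 satisfies
\[
e(\vx^-_{k+1},t_{k+1})\le e_k+D,\qquad\text{where}\quad
D=2K_1\delta+\frac M2\Big(\frac{K_1\delta}{\eps}\Big)^2 .
\]
\end{lem}

\begin{proof}
By~\eqref{eq:pred}, $\vg_k^\top\vd_k\le0$ and $\|\vd_k\|\le K_1\delta/\eps$. The
upper bound in~\eqref{eq:quad}, at the old time $t_k$, therefore gives
\[
e(\vx^-_{k+1},t_k)\le e_k+\frac M2\Big(\frac{K_1\delta}{\eps}\Big)^2 .
\]
By Assumption~\ref{as:time}, the functions $f(\cdot,t_k)$ and $f(\cdot,t_{k+1})$
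differ by at most $K_1\delta$ at every point, and hence so do their minimum
values. Replacing $t_k$ by $t_{k+1}$ on the left thus adds at most $2K_1\delta$.
\end{proof}

The update then shrinks the gap by the factor $\rho$, so that
$e_{k+1}\le\rho(e_k+D)$. This recursion gives the main result.

\begin{thm}[Tracking bound for Algorithm~1]\label{thm:main}
Let Assumptions~\ref{as:curv} and~\ref{as:time} hold, and let $0<\alpha<2/M$.
For all $\vx_0\in\real^n$ and $\delta,\eps>0$, Algorithm~1 satisfies
\begin{equation}\label{eq:main}
e_k\le\rho^ke_0+(1-\rho^k)\frac{\rho D}{q},\qquad k\ge0 .
\end{equation}
Consequently, \eqref{eq:target} holds for every $k\ge1$, whatever the values of
$K_2,K_3\ge0$.
\end{thm}
The proof is in the appendix.

\begin{rem}[Ultimate bound and hypotheses]\label{rem:ult}
The constant $D$ consists of the first two terms of $\gamma\delta^2$, so
$D\le q^2E_1$. Hence
\[
\limsup_{k\to\infty}e_k\le\frac{\rho D}{q}\le q(1-q)E_1\le\frac{E_1}{4}.
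\]
In particular, \eqref{eq:target} holds for all $k\ge0$ if its left side is
changed to $e_k$. The proof uses strong convexity only through the
Polyak--\L ojasiewicz inequality $\|\nabla_{\vx}f\|^2\ge2me$. It therefore also
applies to nonconvex costs that attain their minimum and satisfy this inequality
with $0<m\le M$, the upper bound in~\eqref{eq:quad}, and
Assumption~\ref{as:time}.
\end{rem}

\begin{rem}[The last step of the original proof]
The proof in~\cite{RK} concludes from the recursion
$e_{k+1}\le\rho\big(e_k+\psi+\max(\gamma\delta^2,\mu\delta)\big)$. That recursion
alone does not give the constant $E_1$ for all parameters. Take
$\delta=\eps=K_1=K_2=K_3=1$, $M=m$ and $\alpha=\frac1{2m}$, so that
$\rho=\frac14$ and $\psi=\frac32+\frac3{2m}$. As $m\to0$, the fixed point of the
recursion, which is at least $\psi/3$, diverges, while $E_1$ stays bounded.
Theorem~\ref{thm:main} shows that $E_1$ is valid nevertheless.
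\end{rem}

\subsection{The other two $O(n)$ algorithms}
Algorithms~2 and~3 of~\cite{RK} keep the update~\eqref{eq:upd} and modify the
prediction. Algorithm~2 replaces $\delta|\nabla_tf(\vx_k,t_k)|$
in~\eqref{eq:pred} by $|f(\vx_k,t_k)-f(\vx_k,t_{k-1})|$. (At $k=0$ one may skip
the prediction or use a sample at $t_0-\delta\ge0$.) Algorithm~3 forms
$\vh_k=\nabla_{\vx t}f(\vx_k,t_k)$ and $\vv_k=\vg_k+\delta\vh_k$, takes
\begin{equation}\label{eq:pred3}
\vd_k=-\frac{\delta\,|\nabla_tf(\vx_k,t_k)|}{\|\vv_k\|^2}\,\vv_k
\qquad\text{if }\|\vv_k\|\ge\eps\text{ and }\vh_k^\top\vg_k\le0,
\end{equation}
and otherwise uses~\eqref{eq:pred}. Theorems~4.2 and~4.3 of~\cite{RK}
assert~\eqref{eq:target} for these algorithms, with constants $E_2$ and $E_3$ in
place of $E_1$. Dropping nonnegative terms from their definitions gives
\begin{equation}\label{eq:E23}
q^2E_2\ge2K_1\delta+M(K_1\delta/\eps)^2,\qquad q^2E_3\ge\gamma\delta^2,
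\end{equation}
which is all we need to know about them.

\begin{thm}[Tracking bounds for Algorithms~2 and~3]\label{thm:var}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~2
satisfies~\eqref{eq:main}. If also $\nabla_{\vx t}f$ exists and
$\|\nabla_{\vx t}f\|\le K_2$ everywhere, then Algorithm~3
satisfies~\eqref{eq:main} with $D$ replaced by $D_3=D+K_1K_2\delta^2/\eps$.
Consequently, for $k\ge1$, the two algorithms satisfy~\eqref{eq:target} with
$E_1$ replaced by any $E_2$ and $E_3$, respectively, that obey~\eqref{eq:E23}.
\end{thm}
The proof is in the appendix. The hybrid Algorithm~4 of~\cite{RK} inverts a
Hessian and is not treated here.

\section{An example}\label{sec:example}
Consider the scalar cost $f(x,t)=\frac12x^2+4t$. It satisfies all the
assumptions of~\cite{RK}, with $m=M=1$, $K_1=4$ and $K_2=K_3=0$. Run Algorithm~1
with $\alpha=\frac12$, $\delta=1$ and $x_0=\eps$. Then $x_1^-=\eps-4/\eps$ and
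$x_1=x_1^-/2$, so
\[
e_0=\frac{\eps^2}{2},\qquad e_1=\frac{\eps^2}{8}-1+\frac{2}{\eps^2}.
\]
For $\eps=1$ we get $e_1=\frac98>\frac12=e_0$. Thus the index $k=0$ must be
excluded from~\eqref{eq:target}.

In this example $\rho=\frac14$ and $D=8+8/\eps^2$, so~\eqref{eq:main} gives
$e_1\le\eps^2/8+2+2/\eps^2$. Letting $\eps\to0$ shows that the coefficient of
$\eps^{-2}$ in $D$ cannot be lowered in general.

\section{Conclusion}
We derived the tracking guarantee of Rostami and Kia from the two quadratic
bounds of a smooth, strongly convex function and from the fact that uniformly
close functions have close minimum values. Treating the prediction and the
passage of time one after the other removed the need for second derivatives and
for any estimate of the motion of the minimizer. It also gave a smaller ultimate
bound for each of the three $O(n)$ algorithms.

\begin{thebibliography}{10}
\bibitem{RK} M.~Rostami and S.~S. Kia, ``Time-varying convex optimization with
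$O(n)$ computational complexity,'' arXiv:2410.15009, 2024.

\bibitem{Popkov} A.~Y. Popkov, ``Gradient methods for nonstationary
unconstrained optimization problems,'' \emph{Automation and Remote Control},
vol.~66, no.~6, pp.~883--891, 2005.

\bibitem{Simonetto} A.~Simonetto, A.~Mokhtari, A.~Koppel, G.~Leus, and
A.~Ribeiro, ``A class of prediction-correction methods for time-varying convex
optimization,'' \emph{IEEE Transactions on Signal Processing}, vol.~64, no.~17,
pp.~4576--4591, 2016.

\bibitem{Musavi} N.~Musavi, O.~J.~R. Chuy, M.~Ornik, and M.~T. Hale,
``Computationally constrained first-order prediction-correction approach for
time-varying convex optimization,'' arXiv:2610.38820, 2026.

\bibitem{RMK} M.~Rostami, H.~Moradian, and S.~S. Kia, ``First-order dynamic
optimization for streaming convex costs,'' arXiv:2310.07925, 2023.

\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and
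Solution Mappings}. Springer, 2009.

\bibitem{Polyak} B.~T. Polyak, ``Gradient methods for the minimisation of
functionals,'' \emph{USSR Computational Mathematics and Mathematical Physics},
vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of
gradient and proximal-gradient methods under the Polyak--\L ojasiewicz
condition,'' in \emph{ECML PKDD}, pp.~795--811, 2016.

\bibitem{KMD} S.~Kim, L.~Madden, and E.~Dall'Anese, ``Online stochastic gradient
methods under sub-Weibull noise and the Polyak--\L ojasiewicz condition,''
arXiv:2108.03285, 2021.

\bibitem{IKIT} H.~Iwakiri, T.~Kamijima, S.~Ito, and A.~Takeda,
``Prediction-correction algorithm for time-varying smooth non-convex
optimization,'' arXiv:2402.06181, 2024.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with Polyak's contraction argument. Let $\vg=\nabla_{\vx}f(\vx,t)$. The
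lower bound in~\eqref{eq:quad} with $\vd=\vx^\star_t-\vx$ gives
$e(\vx,t)\le-\vg^\top\vd-\frac m2\|\vd\|^2\le\frac1{2m}\|\vg\|^2$. The upper
bound with $\vd=-\alpha\vg$ then gives
\[
e(\vx-\alpha\vg,t)\le e(\vx,t)-\kappa\alpha\|\vg\|^2\le\rho\,e(\vx,t).
\]
Taking $(\vx,t)=(\vx^-_{k+1},t_{k+1})$ and using Lemma~\ref{lem:pred}, we obtain
$e_{k+1}\le\rho(e_k+D)$. Thus $e_k\le\rho^ke_0+(\rho+\dots+\rho^k)D$, which
is~\eqref{eq:main}.

Finally, $D\le\gamma\delta^2\le q^2E_1$, and $q\le1-\rho^k$ for $k\ge1$.
So~\eqref{eq:main} at index $k+1$ yields
\[
e_{k+1}\le\rho^ke_0+\frac Dq\le\rho^ke_0+qE_1\le\rho^ke_0+(1-\rho^k)E_1 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For Algorithm~2, Assumption~\ref{as:time} gives
$|f(\vx_k,t_k)-f(\vx_k,t_{k-1})|\le K_1\delta$. So again $\vg_k^\top\vd_k\le0$
and $\|\vd_k\|\le K_1\delta/\eps$, and Lemma~\ref{lem:pred} holds with the same
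proof.

For Algorithm~3, the step~\eqref{eq:pred3} satisfies
$\|\vd_k\|\le K_1\delta/\eps$ and $\vv_k^\top\vd_k\le0$. Hence
\[
\vg_k^\top\vd_k=\vv_k^\top\vd_k-\delta\,\vh_k^\top\vd_k\le K_1K_2\delta^2/\eps .
\]
The step~\eqref{eq:pred} obeys the same bounds on $\|\vd_k\|$ and
$\vg_k^\top\vd_k$. Keeping this extra term in the proof of Lemma~\ref{lem:pred}
replaces $D$ by $D_3$.

By~\eqref{eq:E23}, $D\le q^2E_2$ and $D_3\le\gamma\delta^2\le q^2E_3$. The proof
of Theorem~\ref{thm:main} now applies with $(D,E_1)$ replaced by $(D,E_2)$ and
by $(D_3,E_3)$, respectively.
\end{proof}

\end{document}
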